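# How Much Can Dynamic Sampling Gain in Elephant Flow Detection? Tight Bounds and a Phase Transition for Drifting Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*— Elephant flow detectors that adjust their sampling rate have been reported to err about 20 times less often than static ones. We determine, up to constant factors, the largest gain available to any detector on drifting traffic. In our model a fixed number of independent flows have rates that are squared norms of stationary Gaussian processes of roughness $H\in(0,1)$, sampled packets arrive as Poisson streams, and the detector may choose the number of elephants from $d$ admissible values. We find the optimal mean sampling rate as a function of the error fraction, the abstention fraction and the control delay. The answer has a phase transition at $d=2+1/H$. Consider Brownian-like drift ($H=1/2$) with no abstention and no delay. At a large mean rate $R$, the best static detector has error $\Theta(R^{-d/4})$. The best dynamic detector has error $\Theta(R^{-d/(4-d)})$ for $d\le3$, $\exp(-\Theta(R^{1/3}))$ for $d=4$, and $\exp(-\Theta(R^{1/2}))$ for $d\ge5$. A control delay $\Delta\le1$ limits the saving in rate to a factor $O(\Delta^{-Hd})$. All constants may depend on the number of flows and on the traffic parameters.**

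## I. Introduction

A router cannot protect small flows from large ones until it knows which flows are large, and at line rate it learns this from a sample of its packets. The sampling rate therefore sets a trade-off between cost and accuracy. A *static* rate has to be provisioned for the hardest moments. A *dynamic* rate can stay low while the elephants stand out and rise when they do not.

Gudibanda, Ros-Giralt and Lethin [1] built a detector on this idea. It controls its sampling rate by feedback, chooses the number of elephants from the data, and abstains when it is unsure. On changing traffic, they measured an error about 20 times smaller than that of a static benchmark. Their $O(1/n)$ convergence bound concerns flows of fixed size, so it leaves open how large the gain can be when the traffic moves.

In this paper we answer that question for traffic that drifts continuously. Our model includes the case where the traffic shares follow, at every instant, the uniform Dirichlet prior used in [1]. We prove a lower bound for all detectors and construct a detector that matches it.

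The answer comes from a competition between two exponents. To resolve a gap $x$ between two flows, a detector needs about $x^{-2}$ samples. It must collect them within time $x^{1/H}$, before the flows drift by $x$, so it needs a rate of $x^{-D}$, where $D=2+1/H$. A detector with $d$ admissible elephant counts is in difficulty only when all $d$ corresponding gaps are small. They are all below $x$ for a fraction $x^d$ of the time. This suggests a mean cost governed by $\int x^{d-D}\,dx/x$, which converges at zero exactly when $d>D$.

Theorem 1 makes this precise, including the logarithmic factors. For Brownian-like drift and no delay, a detector with three admissible counts needs a rate polynomial in the inverse error. With four, a polylogarithmic rate is enough. A static detector that never abstains needs a polynomial rate for every $d$.

## II. Related Work

Sampling methods for large flows include sample-and-hold [3], and the accuracy of flow rankings under sampling is studied in [4]. Ros-Giralt et al. [2] introduced the detection likelihood and the cutoff sampling rate, which [1] estimates online. These works give no lower bound for controlling the rate under drift.

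A second line of work compares adaptive and periodic observation of moving signals. Åström and Bernhardsson [5] showed that threshold sampling beats periodic sampling. For mean-square estimation of a Wiener process, Sun et al. [6] quantify the gain, which tends to a factor of three at low rates. Gokhale et al. [7] adapt the sample budget to the step sizes of a slowly varying sequence. Closer to our problem, Slivkins and Upfal [8] track the best of several Brownian arms, and [9], [10] maintain top sets or rankings of drifting orders. Those three papers fix the number of observations per round. Here that number is the quantity being controlled.

The closest mathematical precedent is nonparametric active learning under a margin condition [11], [12]. There one refines the sample only near the decision boundary, and the same count $x^{d-D}$ appears, with $d$ as the margin exponent. We borrow that multiscale idea. An active learner, however, may return to any location, while our detector cannot sample the past and may act only after a delay. Choosing the easiest of several correct answers is also known for static problems [13], [14]. Our lower bound uses standard change-of-measure tools.

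To our knowledge, the tight trade-off below, its transition in the number of admissible answers, and its dependence on delay are new.

## III. Mathematical Framework

### A. Elephant Flow Detection under Drift

*Definition 1: Drifting traffic.* Fix $\gamma\ge2$, $H\in(0,1)$ and $\Gamma\ge1$. Let $Z_1,\dots,Z_\gamma:\mathbb R\to\mathbb R^2$ be independent processes. The two coordinates of $Z_i$ are independent copies of a continuous, centered, stationary Gaussian process whose spectral density $f_i$ satisfies

$$\Gamma^{-1}\le(1+\omega^2)^{H+1/2}f_i(\omega)\le\Gamma\qquad\text{for all }\omega .$$

Flow $i$ has *amplitude* $a_i(t)=|Z_i(t)|$ and *rate* $\lambda_i(t)=a_i(t)^2$.

Ornstein–Uhlenbeck processes give $H=1/2$. The flows may have different means and time constants. If their means are equal, the shares $\lambda_i(t)/\sum_j\lambda_j(t)$ are $\mathrm{Dirichlet}(1,\dots,1)$ at each $t$.

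*Definition 2: Detector.* Fix a nonempty set $K\subseteq\{1,\dots,\gamma-1\}$ of admissible elephant counts, and put $d=|K|$. A detector starts at time $0$ with a random seed independent of $Z$. It chooses a bounded *sampling rate* $u(t)\ge0$, predictably from its seed and past samples. Given $Z$, the sampled packets of flow $i$ form a point process $N_i$ with intensity $u(t)\lambda_i(t)$, and no two packets arrive together.

At time $t$, using the samples so far, the detector either abstains or reports a set $S(t)$ with $|S(t)|\in K$. It *errs* if some flow outside $S(t)$ currently has a higher rate than some flow inside.

The detector has *delay* $\Delta$ if $u(t)$ depends only on the seed and the samples before $t-\Delta$. Reports are not delayed. The detector is *static* if $u$ is a constant.

The detector of [1] has $K=\{1,\dots,\gamma-1\}$. Ordinary top-$k$ detection has $d=1$.

*Definition 3: Performance.* Write $\langle F\rangle=\limsup_{T\to\infty}T^{-1}\int_0^TF(t)\,dt$. A *$(\beta,\delta)$-detector* satisfies

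$$\langle P(\text{abstains at }t)\rangle\le\beta,\qquad\langle P(\text{errs at }t)\rangle\le\delta .$$

Its *mean rate* is $\langle\mathbb E\,u(t)\rangle$. Its *peak rate* is the least constant that bounds $u$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma,H,\Gamma$ and may change from line to line. The same dependence is allowed in $O$, $\Theta$ and $\asymp$. Set $D=2+1/H$ and

$$\Psi=\beta^{-D/d}\log^{D/2}\frac{e\beta}{\delta},\qquad
\Phi=\begin{cases}\beta\,\Psi,&d<D,\\ \log(1/\beta)\,\log^{D/2}(1/\delta),&d=D,\\ \log^{D/2}(1/\delta),&d>D.\end{cases}$$

*Theorem 1: Optimal sampling rate.* There is a constant $\beta_0>0$ such that the following hold for all $0<\delta\le\beta\le\beta_0$ and $0\le\Delta\le1$.

- (a) Every $(\beta,\delta)$-detector with delay $\Delta$ has mean rate at least $c(\Phi+\Delta^{Hd}\Psi)$ and peak rate at least $c\Psi$.
- (b) Algorithm 1 is a $(\beta,\delta)$-detector with delay $\Delta$, mean rate at most $C(\Phi+\Delta^{Hd}\Psi)$ and peak rate at most $C\Psi$.
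- (c) The optimal rate of a static $(\beta,\delta)$-detector is $\Theta(\Psi)$.

We prove (a) in Section III-C, (b) in Section III-E and (c) in Section IV-A.

### B. Local Properties of the Traffic

For $v\in\mathbb R^\gamma$ with decreasing rearrangement $v_{(1)}\ge\dots\ge v_{(\gamma)}$, define the *best gap*

$$g(v)=\max_{k\in K}\big(v_{(k)}-v_{(k+1)}\big),\qquad G(t)=g(a(t)).$$

Note that $|g(v)-g(v')|\le2\|v-v'\|_\infty$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\varphi(0)=1$.

*Lemma 1: Drift, shifts and near ties.* Fix a time $t$.

(i) For $0<\tau\le6$ there is a function $V\ge0$ of the path $Z$, independent of $Z(t)$, with $P(V>v)\le Ce^{-cv^2}$ and

$$\max_i\sup_{t-\tau\le s\le t}|Z_i(s)-Z_i(t)|\le\tau^H\big(C|Z(t)|+V\big).$$

(ii) Let $X$ be one coordinate of one $Z_i$, let $0<\tau\le1$, and put $\varphi_\tau(s)=\varphi((s-t)/\tau)$. There is a Gaussian variable $\xi$ in the closed linear span of $X$ with $\mathrm{Cov}(\xi,X(s))=\varphi_\tau(s)$ for all $s$ and $\mathrm{Var}\,\xi\le C\tau^{-2H}$. For every real $b$ and measurable $F\ge0$,

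$$\mathbb E\,F(X)=\mathbb E\big[F(X+b\varphi_\tau)\,e^{-b\xi-b^2\mathrm{Var}\,\xi/2}\big].$$

(iii) For $y>0$ and $v\ge0$, $\;P(G(t)\le y,\ |Z(t)|\ge v)\le Cy^de^{-cv^2}$.

(iv) For $y>0$ and $0<\Delta\le1$, $\;P\big(G(t)\le y\mid Z(s),\,s\le t-\Delta\big)\le C(y/\Delta^H)^d$.

*Proof:* See the Appendix. ∎

### C. Lower Bound for All Detectors

We show that a detector must pay separately for each scale of the best gap. If it samples too slowly when $G\approx x$, a short excursion of one flow can make its report wrong without being noticed.

*Lemma 2: Cost of a near tie.* There is a constant $Q\ge e$ with the following property. Take a $(\beta,\delta)$-detector with $0<\delta\le\beta$, and let $0<x\le1/16$ satisfy $x^d\ge Q\beta$. Put $\rho(x)=x^{-D}\log^{D/2}(x^d/\delta)$. Then:

(i) $\displaystyle\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\big[u(s)\mathbf 1\{x/2\le G(s)<3x\}\big]\,ds\ge c\,x^d\rho(x)$.

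(ii) The peak rate is at least $c\rho(x)$.

(iii) If the detector has delay $\Delta\in(0,1]$, its mean rate is at least $c\,\Delta^{Hd}\rho(x)$.

*Proof:* Let $L\ge1$, to be chosen in Step 4, and let $\kappa\le1$ be a small constant. For $t\ge1$ put

$$\tau=(\kappa x/\sqrt L)^{1/H},\qquad U_t=\int_{t-\tau}^tu(s)\,ds .$$

*Step 1: A calm near tie.* Let $\mathcal X$ be the set of $(z_1,\dots,z_\gamma)\in(\mathbb R^2)^\gamma$ such that:

- $|z_k|-|z_{k+1}|\in[x,2x]$ for $k\in K$;
- $|z_k|-|z_{k+1}|\in[1,2]$ for the other $k<\gamma$, and $|z_\gamma|\in[1,2]$;
- each $z_i$ makes an angle of at most $\pi/3$ with $e_1=(1,0)$.

On $\mathcal X$ all amplitudes lie in $[1,2\gamma]$, where the density of $Z(t)$ is bounded below. Polar coordinates give $P(Z(t)\in\mathcal X)\ge cx^d$.

Take $V$ from Lemma 1(i), and a constant $v_0$ with $P(V\le v_0)\ge1/2$. Define

$$\mathcal E_t=\{Z(t)\in\mathcal X,\ V\le v_0\},\qquad p=P(\mathcal E_t).$$

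By stationarity $p$ does not depend on $t$. By independence,

$$p\ge\tfrac12P(Z(t)\in\mathcal X)\ge c_1x^d$$

for a constant $c_1\le1$.

Fix $\kappa$ so small that, on $\mathcal E_t$, every $Z_i(s)$ is within $x/4$ of $Z_i(t)$ for $s\in[t-\tau,t]$. Then $x/2\le G(s)<3x$ throughout this window. On $\mathcal E_t$ the only correct reports are the sets $[k]=\{1,\dots,k\}$ with $k\in K$.

Fix $k\in K$. For a path $z$, let $z'$ be obtained by adding $6x\varphi_\tau e_1$ to its $(k+1)$-th component. If $z\in\mathcal E_t$, the angle condition gives

$$|z'_{k+1}(t)|\ge|z_{k+1}(t)|+3x>|z_k(t)|.$$

So the report $[k]$ is wrong under $z'$.

*Step 2: The samples do not reveal the shift.* Put $\eta=1/(4d)$. Let $P^z$ be the law of the seed and the samples up to time $t$ when the traffic path is $z$. Fix $z\in\mathcal E_t$, and let $\lambda,\lambda'$ be the rates of flow $k+1$ under $z,z'$.

These rates agree before $t-\tau$. On the window, both amplitudes lie in $[1/2,2\gamma+1]$ and differ by at most $6x$. Hence $\psi=\log(\lambda'/\lambda)$ satisfies $|\psi|\le Cx$ there. The likelihood formula for point processes [15] gives

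$$\log\frac{dP^{z'}}{dP^z}=M-\int_{t-\tau}^tu\lambda\,(e^\psi-1-\psi)\,ds,\qquad M=\int_{t-\tau}^t\psi\,(dN_{k+1}-u\lambda\,ds).$$

On $\{U_t\le L/x^2\}$, the subtracted integral is at most $CL$. On the same event, $M$ equals the corresponding $P^z$-martingale stopped when $\int_{t-\tau}^su$ first exceeds $L/x^2$. The stopped martingale has second moment at most $Cx^2\cdot L/x^2=CL$.

Since $L\ge1$, Chebyshev's inequality gives a constant $C_2$ such that

$$P^z\Big(U_t\le L/x^2,\ \log\frac{dP^{z'}}{dP^z}<-C_2L\Big)\le\eta .$$

Therefore

$$P^{z'}(S(t)=[k])\ge e^{-C_2L}\Big(P^z\big(S(t)=[k],\ U_t\le L/x^2\big)-\eta\Big).\tag{1}$$

*Step 3: The shift is not too unlikely.* Apply Lemma 1(ii) to the first coordinate of $Z_{k+1}$ with $b=6x$. Put $\zeta=b\xi+b^2\mathrm{Var}\,\xi/2$. We have $b^2\mathrm{Var}\,\xi\le Cx^2\tau^{-2H}\le CL$.

Given any value of $Z(t)$ in $\mathcal X$, the variable $\xi$ is Gaussian with mean at most $C$ in absolute value and variance at most $\mathrm{Var}\,\xi$. So there is a constant $C_3$ with $P(\zeta>C_3L\mid Z(t))\le\eta/2$ on $\mathcal X$. It follows that $P(\mathcal E_t,\ \zeta>C_3L)\le\eta p$.

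Let $e_t$ and $b_t$ be the probabilities of erring and of abstaining at time $t$. Define

$$F(z)=\mathbf 1\{[k]\text{ is wrong for }z\text{ at time }t\}\,P^z(S(t)=[k]).$$

Then $e_t\ge\mathbb EF(Z)=\mathbb E[F(Z')e^{-\zeta}]$. Restricting the last expectation to $\mathcal E_t\cap\{\zeta\le C_3L\}$ and using (1), we get

$$e_t\ge e^{-(C_2+C_3)L}\Big(P\big(\mathcal E_t,\ S(t)=[k],\ U_t\le L/x^2\big)-2\eta p\Big).\tag{2}$$

On $\mathcal E_t$, the detector abstains, errs, has $U_t>L/x^2$, or reports some $[k]$ with $U_t\le L/x^2$. We bound the third case by Markov's inequality and the fourth by summing (2) over $k\in K$. Since $2\eta d=1/2$, there is a constant $C_4$ with

$$\frac p2\le b_t+e^{C_4L}e_t+\frac{x^2}{L}\,\mathbb E[U_t\mathbf 1_{\mathcal E_t}].\tag{3}$$

*Step 4: Averaging over time.* Choose

$$L=\frac1{C_4}\log\frac{c_1x^d}{8\delta}.$$

If $Q$ is large enough, then $L\ge1$, $L\asymp\log(x^d/\delta)$ and $\beta\le p/8$. Also $e^{C_4L}\delta\le p/8$. Averaging (3) gives

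$$\liminf_{T\to\infty}\frac1T\int_1^T\mathbb E[U_t\mathbf 1_{\mathcal E_t}]\,dt\ge\frac{pL}{4x^2}\ge c\,p\,\tau\rho(x),\tag{4}$$

where we used $L/(x^2\tau)\asymp(L/x^2)^{D/2}$.

For (i), Step 1 gives $U_t\mathbf 1_{\mathcal E_t}\le\int_{t-\tau}^tu(s)\mathbf 1\{x/2\le G(s)<3x\}\,ds$. Substitute this in (4), exchange the integrals, and use $p\ge c_1x^d$.

For (ii), note that $\mathbb E[U_t\mathbf 1_{\mathcal E_t}]$ is at most $p\tau$ times the peak rate.

For (iii), $U_t$ depends only on the seed and the samples before $t-\Delta$. It is therefore conditionally independent of $Z(t)$ given $(Z(s))_{s\le t-\Delta}$. Since $\mathcal E_t\subseteq\{G(t)\le2x\}$, Lemma 1(iv) gives

$$\mathbb E[U_t\mathbf 1_{\mathcal E_t}]\le Cx^d\Delta^{-Hd}\,\mathbb EU_t .$$

Now (4) and $p\ge c_1x^d$ give the claim. ∎

*Proof of Theorem 1(a):* Take $\beta_0$ so small that $Q\beta_0\le\sqrt{\beta_0}\le16^{-d}$. At $x=(Q\beta)^{1/d}$ we have $\rho(x)\ge c\Psi$. Lemma 2 then bounds the peak rate below by $c\Psi$, and the mean rate below by both $c\Delta^{Hd}\Psi$ and $c\beta\Psi$. This settles the case $d<D$.

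For $d\ge D$, consider the scales $x=8^{-j}/16$, $j\ge0$, that satisfy $x^d\ge\sqrt\beta$. There are at least $c\log(1/\beta)$ of them. Each has $\log(x^d/\delta)\ge\frac12\log(1/\delta)$, because $\beta\ge\delta$.

The intervals $[x/2,3x)$ are disjoint, so the bounds in Lemma 2(i) add. The mean rate is thus at least

$$c\log^{D/2}(1/\delta)\sum_xx^{d-D}\ge c\Phi .$$

The larger of the two bounds $c\Phi$ and $c\Delta^{Hd}\Psi$ is at least half their sum. ∎

### D. Multiscale Detection Algorithm

The detector runs tests at levels $0,\dots,m$. Finer levels use shorter time slots and higher rates, and they are switched on only when a coarser level sees a near tie.

Let $A\ge1$ be a large constant, fixed in Lemma 4. From now on put

$$L=\log(e\beta/\delta),\qquad h_j=2^{-jH},\qquad r_j=h_j^{-D}.$$

Let $m$ be the least integer with $A^2h_m\sqrt L\le\beta^{1/d}$. Then $m\ge1$. Let $j_\Delta$ be the largest $j$ with $2^{-j}\ge\Delta$, taking $j_\Delta=\infty$ when $\Delta=0$. Write $\bar j=\min(j,j_\Delta)$.

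We use a *reporting threshold* $x_j$ and an *activation threshold* $y_j$:

$$x_j=Ah_j\sqrt{L+m-j}\quad(0\le j\le m),\qquad y_j=2x_j+2Ah_{\bar j}\sqrt{m-j}\quad(0\le j<m).$$

A *slot of level $j$* is an interval $[n2^{-j},(n+1)2^{-j})$ with integer $n\ge0$. The *trigger* of a slot of level $j+1$ is the last slot of level $\bar j$ that ends at least $\Delta$ before it starts.

**Algorithm 1: Multiscale detection**

1. Every slot of level $0$ is active. A slot of level $j+1\le m$ is active if its trigger $I$ exists, is active, and has $\hat g(I)\le y_j$.
2. The rate $u(t)$ is the sum of $r_j$ over the active slots containing $t$. Each sampled packet is assigned to one of these slots, with probability proportional to the slot's rate.
3. When an active slot $I$ of level $j$ ends with counts $n_i(I)$, compute $\hat a_i(I)=h_j\sqrt{n_i(I)}$ and $\hat g(I)=g(\hat a(I))$.
4. At time $t$, find the least $j$ whose last completed slot $I$ is active and has $\hat g(I)>x_j$. Report the top $k$ flows of $\hat a(I)$, where $k\in K$ attains $\hat g(I)$. If there is no such $j$, abstain.

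By the definition of a trigger, this detector has delay $\Delta$.

By Poisson splitting, each active slot receives its own stream of intensity $r_j\lambda_i$. For the analysis we attach such streams to *all* slots, independently given $Z$, and let the detector read only the active ones. Since $r_j2^{-j}=h_j^{-2}$, the count $n_i(I)$ is then conditionally Poisson with mean $h_j^{-2}\bar a_i(I)^2$. Here $\bar a_i(I)^2$ is the average of $\lambda_i$ over $I$.

### E. Accuracy and Sampling Cost

Fix $t\ge6$ and write $G=G(t)$. Call a slot of level $j$ *recent* if it lies in $[t-6\cdot2^{-j},t]$. There are at most six such slots, and they include the last completed one.

If a slot of level $j+1$ starts in $[t-3\cdot2^{-j},t]$, its trigger exists and is recent. Indeed, the trigger starts at most $\Delta+2\cdot2^{-\bar j}\le3\cdot2^{-\bar j}$ earlier. This applies to every recent slot of level $j+1$ and to the slot containing $t$.

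Let $W_j$ be the maximum of $\|\hat a(I)-a(t)\|_\infty$ over the recent slots $I$ of level $j$. Every such slot has $|\hat g(I)-G|\le2W_j$.

*Lemma 3: Estimation error near a tie.* For $y>0$, $v\ge0$ and $x\ge h_j$, with constants independent of $A$,

$$P(G\le y,\ W_j\ge vh_j)\le Cy^de^{-cv^2},\tag{5}$$

$$P\big(W_j>\max(G,x)/8\big)\le Ch_j^d\,e^{-cx^2/h_j^2}.\tag{6}$$

*Proof:* A Poisson variable $N$ of mean $\mu$ satisfies $P(|\sqrt N-\sqrt\mu|\ge v)\le2e^{-v^2}$. This follows from the Chernoff bound and the inequality $w\log(w/\mu)-w+\mu\ge(\sqrt w-\sqrt\mu)^2$.

The value $\bar a_i(I)$ lies between the minimum and the maximum of $a_i$ on $I$. Lemma 1(i) with $\tau=6\cdot2^{-j}$, and a union bound over at most $6\gamma$ counts, therefore give

$$W_j\le h_j\big(C|Z(t)|+V'\big),\qquad P(V'>v\mid Z(t))\le Ce^{-cv^2}.$$

If $W_j\ge vh_j$, then $C|Z(t)|\ge v/2$ or $V'\ge v/2$. In both cases Lemma 1(iii) gives (5).

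For (6), split according to $2^nx\le\max(G,x)<2^{n+1}x$, and put $v_n=2^nx/h_j\ge1$. By (5), the probability is at most

$$Ch_j^d\sum_{n\ge0}v_n^d\,e^{-cv_n^2/64}.$$

This has the stated form after decreasing $c$. ∎

The factor $h_j^d$ in (6) is what avoids a logarithmic loss. A fine level can mislead the detector only near a tie, and ties are rare.

*Lemma 4: Error and abstention.* If $A$ is a large enough constant, then at every $t\ge6$ Algorithm 1 errs with probability at most $\delta$ and abstains with probability at most $\beta$.

*Proof:* Let $B_j=\{W_j>\max(G,x_j)/8\}$. By (6), for large $A$,

$$\sum_{j=0}^mP(B_j)\le Ch_m^de^{-cA^2L}\sum_{n\ge0}2^{nHd}e^{-cA^2n}\le CA^{-2d}\beta e^{-L}\le\frac\delta2.\tag{7}$$

Suppose the detector reports from a slot $I$ of level $j$, and $B_j$ does not occur.

- If $G\le x_j$, then $\hat g(I)>x_j>2W_j$.
- If $G>x_j$, then $\hat g(I)\ge3G/4>2W_j$.

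In both cases the estimated gap exceeds twice the estimation error, so the report is correct. Thus (7) bounds the error probability.

For abstention, define

$$F_j=\{G\le2x_j,\ W_{\bar j}>Ah_{\bar j}\sqrt{m-j}\},\qquad0\le j<m .$$

Suppose that $G>2x_m$ and that no $B_j$ or $F_j$ occurs. Let $\ell$ be the least level with $G>2x_\ell$.

For $j<\ell$ we have $G\le2x_j$, so every recent slot $I$ of level $\bar j$ satisfies $\hat g(I)\le G+2W_{\bar j}\le y_j$. By induction on the level, all recent slots of level at most $\ell$ are active. The last completed slot of level $\ell$ has $\hat g\ge3G/4>x_\ell$, so the detector reports.

It remains to bound the excluded events. Since $L\ge1$, we have $x_{m-n}\le2^{nH}\sqrt{1+n}\,x_m$. By (5), for large $A$,

$$P(G\le2x_m)+\sum_{j<m}P(F_j)\le Cx_m^d\sum_{n\ge0}2^{nHd}(1+n)^{d/2}e^{-cA^2n}\le CA^{-d}\beta\le\frac\beta2 .$$

Adding (7) and using $\delta\le\beta$ completes the proof. ∎

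With $A$ fixed, the minimality of $m$ gives

$$h_m\asymp\beta^{1/d}/\sqrt L,\qquad r_m\asymp\Psi.\tag{8}$$

*Lemma 5: Sampling cost.* Algorithm 1 always has $u\le C\Psi$. For $t\ge6$ it has $\mathbb E\,u(t)\le C(\Phi+\Delta^{Hd}\Psi)$.

*Proof:* The first claim follows from $\sum_{j\le m}r_j\le Cr_m$.

The slot of level $j+1$ containing $t$ is active only if $G\le y_j+2W_{\bar j}$. This implies $G\le2y_j$ or $W_{\bar j}>\max(G,y_j)/8$. Since $y_j\ge h_{\bar j}$, Lemma 3 bounds its probability by $C\min(1,y_j^d)$.

If $j\le j_\Delta$, then $y_j\le4x_j$. Otherwise $h_{\bar j}\le(2\Delta)^H$. In both cases $y_j\le4x_j+C\Delta^H\sqrt{m-j}$. Hence

$$\mathbb E\,u(t)\le1+C\sum_{j<m}h_j^{-D}\min(1,x_j^d)+C\Delta^{Hd}\sum_{j<m}h_j^{-D}(m-j)^{d/2}.$$

The last sum is at most $Ch_m^{-D}\le C\Psi$. Call the first sum $\Sigma$. Since $\Phi\ge1$, it suffices to show $\Sigma\le C\Phi$.

If $d<D$, then by (8),

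$$\Sigma\le Ch_m^{d-D}\sum_{n\ge1}2^{-nH(D-d)}(L+n)^{d/2}\le Ch_m^{d-D}L^{d/2}\le C\beta\Psi .$$

If $d\ge D$, put $\Lambda=L+m$ and $q_j=h_j\sqrt\Lambda$. By (8), $\Lambda\le C\log(1/\delta)$. Since $x_j\le Aq_j$,

$$\Sigma\le C\Lambda^{D/2}\sum_{j<m}\min\big(q_j^{-D},\,q_j^{d-D}\big).$$

The $q_j$ form a geometric sequence. For $d>D$ the sum is therefore bounded by a constant.

For $d=D$, the terms with $q_j\ge1$ have bounded sum, and each other term equals $1$. There are at most $C\log(1/\beta)$ other terms, because $q_m\ge h_m\sqrt L\ge c\beta^{1/d}$. In both cases $\Sigma\le C\Phi$. ∎

Lemmas 4 and 5 prove Theorem 1(b).

## IV. Methods and Implementation

### A. Static Sampling Implementation

Declare every slot of levels $0,\dots,m$ active. The rate is then the constant $\sum_jr_j\le C\Psi$. The error bound in Lemma 4 does not use the activation rule, and the abstention bound only needs certain slots to be active. So this is a static $(\beta,\delta)$-detector. The peak bound in Theorem 1(a) shows that its rate is optimal up to a constant, which proves Theorem 1(c).

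### B. Detectors That Never Abstain

Run either version with both $\beta$ and $\delta$ set to $\delta/2$, and report an arbitrary admissible set in place of each abstention. The resulting detector never abstains and has error at most $\delta$. Conversely, every such detector is a $(\delta,\delta)$-detector. The optimal rates without abstention are therefore those of Theorem 1 at $\beta=\delta$.

## V. Results

### A. Error at a Given Sampling Rate

Setting $\beta=\delta$ and inverting the bounds gives the following.

*Corollary 1: Optimal error.* Consider detectors that never abstain, have no delay, and have mean rate at most $R$. As $R\to\infty$, the optimal static error is $\Theta(R^{-d/D})$. The optimal dynamic error is

$$\Theta\big(R^{-d/(D-d)}\big)\ \text{ if }d<D,\qquad e^{-\Theta(R^{2/(D+2)})}\ \text{ if }d=D,\qquad e^{-\Theta(R^{2/D})}\ \text{ if }d>D .$$

| Admissible counts $d$ | Static | Dynamic |
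|---|---|---|
| 1 | $\Theta(R^{-1/4})$ | $\Theta(R^{-1/3})$ |
| 2 | $\Theta(R^{-1/2})$ | $\Theta(R^{-1})$ |
| 3 | $\Theta(R^{-3/4})$ | $\Theta(R^{-3})$ |
| 4 | $\Theta(R^{-1})$ | $\exp(-\Theta(R^{1/3}))$ |
| $\ge5$ | $\Theta(R^{-d/4})$ | $\exp(-\Theta(R^{1/2}))$ |

TABLE I: Optimal error for $H=1/2$, without abstention or delay.

A wrong report misses between a fraction $1/\gamma$ and all of the true top flows of that count. The same orders therefore hold for the average *quantum error* used in [1], with elephants ranked by their current rates. In this model the improvement over static sampling is unbounded, even at equal mean rate.

### B. Abstention and Control Delay

*Corollary 2: Gain from dynamic sampling.* Under the assumptions of Theorem 1, the ratio of the optimal static rate to the optimal mean rate with delay $\Delta$ is

$$\Theta\big(\min\{\Psi/\Phi,\ \Delta^{-Hd}\}\big).$$

For $d<D$ this is $\Theta(\min\{1/\beta,\Delta^{-Hd}\})$, whatever the value of $\delta\le\beta$.

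The experiment in [1] compares an abstaining dynamic detector, at rates between $0.05$ and $0.08$, with a non-abstaining static one at rate $0.01$. It thus changes the budget, the abstention policy and the controller together. In our model these effects can be separated.

With a fixed abstention budget $\beta\le\beta_0$, a static detector already attains error $\exp(-\Theta(R^{2/D}))$, with constants that now depend on $\beta$. Feedback lowers the cost of *abstaining rarely*, and it does so only as far as the control loop allows. For any fixed $\Delta>0$, the optimal error without abstention has the static exponent $d/D$ as $R\to\infty$, however large $d$ is.

## VI. Conclusions

For Gaussian drifting traffic with a fixed number of flows, we have determined the optimal mean and peak sampling rates of elephant flow detection up to constant factors. Adjusting the rate and choosing the number of elephants from the data, both proposed in [1], reinforce each other. Without abstention or delay, either one alone leaves the error polynomial in the rate. Together they make it stretched-exponential exactly when at least $2+1/H$ counts are admissible.

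The results have limits. We have not optimized the dependence of the constants on $\gamma$, and our proofs allow it to be factorial. Algorithm 1 needs to know $H$ and $\Gamma$. Abrupt changes, such as those in the testbed of [1], lie outside the model. The lower bounds apply to the Dirichlet detector of [1] when it is run on our traffic model, but we do not know whether some tuning of its controller attains them.

## References

[1] A. Gudibanda, J. Ros-Giralt, and R. Lethin, "Fast Detection of Elephant Flows with Dirichlet-Categorical Inference," Reservoir Labs.

[2] J. Ros-Giralt, A. Commike, S. Maji, and M. Veeraraghavan, "High Speed Elephant Flow Detection Under Partial Information," *ISNCC*, 2018.

[3] C. Estan and G. Varghese, "New Directions in Traffic Measurement and Accounting: Focusing on the Elephants, Ignoring the Mice," *ACM Transactions on Computer Systems*, 2003.

[4] C. Barakat, G. Iannaccone, and C. Diot, "Ranking Flows from Sampled Traffic," *CoNEXT*, 2005.

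[5] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue Sampling for First Order Stochastic Systems," *IEEE CDC*, 2002.

[6] Y. Sun, Y. Polyanskiy, and E. Uysal-Biyikoglu, "Sampling of the Wiener Process for Remote Estimation over a Channel with Random Delay," arXiv:1707.02531.

[7] P. Gokhale, M. Khodak, and S. Silwal, "Dynamic Estimation of Slowly Varying Sequences," arXiv:2606.23655.

[8] A. Slivkins and E. Upfal, "Adapting to a Changing Environment: The Brownian Restless Bandits," *COLT*, 2008.

[9] Q. Huang, X. Liu, X. Sun, and J. Zhang, "How to Select the Largest k Elements from Evolving Data?" arXiv:1412.8164.

[10] F. Alpay and L. Sarioglu, "Comparison Patrols on Drifting Orders," arXiv:2606.15022.

[11] S. Minsker, "Plug-in Approach to Active Learning," *Journal of Machine Learning Research*, 2012.

[12] A. Locatelli, A. Carpentier, and S. Kpotufe, "Adaptivity to Noise Parameters in Nonparametric Active Learning," *COLT*, 2017.

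[13] A. Singla, S. Tschiatschek, and A. Krause, "Noisy Submodular Maximization via Adaptive Sampling with Applications to Crowdsourced Image Collection Summarization," arXiv:1511.07211.

[14] R. Degenne and W. M. Koolen, "Pure Exploration with Multiple Correct Answers," *NeurIPS*, 2019.

[15] P. Brémaud, *Point Processes and Queues*, Springer, 1981.

[16] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[17] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

## Appendix

### A. Proof of Lemma 1

(i) Let $\chi_i$ be the correlation function of a coordinate of $Z_i$. The variance of that coordinate lies between $c$ and $C$, so

$$0\le1-\chi_i(s)\le C\int(1-\cos\omega s)\,|\omega|^{-2H-1}\,d\omega\le C|s|^{2H}.$$

Write $Z_i(s)=\chi_i(t-s)Z_i(t)+Y_i(s)$. The Gaussian process $Y$ is independent of $Z(t)$ and vanishes at $t$. Its increments are orthogonal projections of those of $Z$, so they have variance at most $C|s-s'|^{2H}$.

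We use two standard facts about a continuous centered Gaussian process [16]. Dudley's bound says that its expected supremum is at most a universal constant times $\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N$ is the covering number in the increment metric. The Borell–TIS inequality says that the supremum exceeds its mean by $w$ with probability at most $e^{-w^2/(2\sigma^2)}$, where $\sigma^2$ is the largest variance.

For each coordinate of $\pm Y_i$ on $[t-\tau,t]$, both the integral and $\sigma$ are at most $C\tau^H$. Hence

$$V=\tau^{-H}\max_i\sup_{t-\tau\le s\le t}|Y_i(s)|$$

has the stated tail. The remaining part of the increment is at most $C\tau^{2H}|Z(t)|\le C\tau^H|Z(t)|$.

(ii) Use the spectral representation $X(s)=\int e^{\mathrm i\omega s}\,dW(\omega)$, where $\mathbb E|dW|^2=f_i\,d\omega$. Write $\varphi_\tau(s)=\int e^{\mathrm i\omega s}\hat\varphi_\tau(\omega)\,d\omega$, and set $\xi=\int\overline{\hat\varphi_\tau}\,f_i^{-1}\,dW$. This variable is real and has the stated covariances. Since $|\hat\varphi_\tau(\omega)|=\tau|\hat\varphi(\tau\omega)|$ and $\tau\le1$,

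$$\mathrm{Var}\,\xi=\int\frac{|\hat\varphi_\tau|^2}{f_i}\,d\omega\le\Gamma\tau^{-2H}\int|\hat\varphi(w)|^2(1+w^2)^{H+1/2}\,dw\le C\tau^{-2H}.$$

The identity for $\mathbb EF(X)$ is the Cameron–Martin formula [17].

(iii) The amplitudes are independent Rayleigh variables, so their joint density is at most $Ce^{-2c|a|^2}$. On $\{|a|\ge v\}$ it is at most $Ce^{-cv^2}\prod_ie^{-ca_i^2}$. Note that $|a(t)|=|Z(t)|$.

Fix the decreasing order $\pi$ of the flows. The event $G\le y$ requires

$$a_{\pi(k)}\in[a_{\pi(k+1)},\,a_{\pi(k+1)}+y]\qquad\text{for every }k\in K .$$

Integrate out $a_{\pi(1)},a_{\pi(2)},\dots$ in turn. Each $k\in K$ contributes a factor of at most $y$, and every other index contributes at most $C$. Summing over $\pi$ gives the claim.

(iv) Take $\xi$ from (ii) with $\tau=\Delta$. It is uncorrelated with $X(s)$ for $s\le t-\Delta$, and $\mathrm{Cov}(\xi,X(t))=1$. By Cauchy–Schwarz, the conditional variance of $X(t)$ given that past is at least $1/\mathrm{Var}\,\xi\ge c\Delta^{2H}$.

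Given the past, the $Z_i(t)$ are thus independent isotropic planar Gaussians with standard deviations $\sigma_i\ge c\Delta^H$. For unit standard deviation and any mean, the norm of such a Gaussian has density at $r$ at most

$$\frac r{2\pi}\int_0^{2\pi}e^{-r^2\sin^2\theta/2}\,d\theta\le C .$$

By scaling, each $a_i(t)$ has conditional density at most $C\Delta^{-H}$. Repeat the integration in (iii). Each $k\in K$ now contributes at most $Cy\Delta^{-H}$, and every other index contributes at most $1$. ∎
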